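# A SHORT PROOF OF HELMKE'S CONVERGENCE THEOREM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmke reduced Brockett's isospectral method for linear programming to a gradient flow on projective space. For a polytope whose vertices have distinct costs, he showed that every trajectory outside one hyperplane converges exponentially to the optimum. We prove this theorem in a few lines, with an explicit constant and the best exponent. The coordinates of a trajectory share an integrating factor, and this factor is bounded because a coordinate of a unit vector cannot exceed one. We deduce Helmke's time estimates, one of which needs an added condition on the initial point. A similar argument gives the exact rate of Faybusovich's interior point flow on a bounded polytope with a unique optimum.

## 1. Introduction

Several problems of linear algebra and optimisation can be solved by following a differential equation to its limit. A well-known example is Brockett's equation [2] for real symmetric matrices,

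$$\dot H=[H,[H,N]],\qquad [A,B]=AB-BA. \tag{1.1}$$

If $H(0)$ is a generic orthogonal projection of rank one, and the diagonal matrix $N$ lists the distinct costs of the vertices of a polytope, then the limit of $H(t)$ identifies the best vertex.

Helmke [6] transferred this case of (1.1) to projective space. His main result [6, Theorem 2.2] describes the equilibria, their linearisations, the basin of the attractor and an exponential rate of convergence. His proof computes Hessians and then appeals to the decomposition of the space into stable manifolds.

The same flow occurs in principal component analysis, and three elementary treatments of it are known. One can obtain a closed formula for the solution and estimate its normalising denominator; see [7, Chapter 1], [9, Section 3.1] and, on the simplex, [6, Section 3]. One can show that the leading coordinate never vanishes, divide by it and solve the equations for the quotients, as Oja and Karhunen [11] do. Or one can derive and integrate a nonlinear differential inequality for the leading coordinate, as Chou and Wang [3] do.

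The proof in this note stops earlier than these. The scalar linear equation which shows that a coordinate never vanishes already gives the convergence estimate, once we recall that coordinates are at most one in modulus. No normalising denominator is computed, no variables are changed and no differential inequality is integrated. Stability follows from the estimate, so that neither stable manifolds nor the theorem on stability by linearisation is needed.

The integrating factor is a classical device of population dynamics, going back to Thompson and McBride [12] and to Jones, Enns and Rangnekar [8]. The resulting estimate can also be read from the closed formula. Our point is only that the factor need not be evaluated. Against the shortest earlier arguments this saving is small, but it carries over to Faybusovich's flow [5], for which no closed formula is available in general.

Section 2 contains the theorem and its complete proof. Section 3 treats the time estimates and Faybusovich's flow. Section 4 comments on the exponent and the hypotheses.

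## 2. The linear programming problem

We wish to maximise $\lambda(x)=c'x$ over the convex hull of $v_1,\dots,v_m\in\mathbb R^n$, where $m\ge2$. Put

$$T=[v_1,\dots,v_m],\qquad \nu_j=c'v_j,\qquad N=\operatorname{diag}(\nu_1,\dots,\nu_m).$$

Write $*$ for the index of the largest $\nu_j$, and let

$$\mu=\min_{j\ne *}(\nu_*-\nu_j),\qquad d=\max_j|v_j-v_*|.$$

Points $[\xi]$ of $\mathbb{RP}^{m-1}$ are represented by unit vectors $\pm\xi$, and the metric is that of the unit sphere. The distance $\theta\in[0,\pi/2]$ from $[\xi]$ to $[e_*]$ satisfies $\sin^2\theta=\sum_{j\ne*}\xi_j^2$. Projective space is mapped onto the polytope by

$$\pi_T(\xi)=\sum_j\xi_j^2v_j,$$

and the cost becomes $\varphi(\xi)=\lambda(\pi_T(\xi))=\xi'N\xi$.

**THEOREM 2.1** (Helmke). *Suppose that $\nu_1,\dots,\nu_m$ are pairwise distinct.*

(a) *The gradient flow of $\varphi$ on $\mathbb{RP}^{m-1}$ is*

$$\dot\xi=2(N-\varphi(\xi)I)\xi,\qquad |\xi|=1. \tag{2.1}$$

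*Its equilibria are precisely $[e_1],\dots,[e_m]$.*

(b) *The linearisation at $[e_i]$ has the eigenvalues $2c'(v_j-v_i)$, $j\ne i$. The equilibrium $[e_*]$ is asymptotically stable, and no other is.*

(c) *The hyperplane $X=\{[\xi]:\xi_*=0\}\cong\mathbb{RP}^{m-2}$ is invariant. Every solution starting outside $X$ converges exponentially to $[e_*]$, and its image converges exponentially to the optimal vertex $v_*$. More precisely, with $K=\xi_*(0)^{-2}-1$ we have, for all $t\ge0$,*

$$\sin^2\theta(t)\le Ke^{-4\mu t},\qquad |\pi_T(\xi(t))-v_*|\le dKe^{-4\mu t}. \tag{2.2}$$

**PROOF.** (a) The gradient is the component of $2N\xi$ orthogonal to $\xi$, which is (2.1). It vanishes exactly when $\xi$ is an eigenvector of $N$, that is, when $\xi=\pm e_i$ for some $i$.

(c) Solutions exist for all time by compactness. Along a solution, each coordinate obeys the scalar linear equation $\dot\xi_j=2(\nu_j-\varphi)\xi_j$. Hence

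$$\xi_j(t)=\rho(t)\,e^{-2(\nu_*-\nu_j)t}\,\xi_j(0), \tag{2.3}$$

where $\rho(t)=\exp\int_0^t2(\nu_*-\varphi(\xi(s)))\,ds$ is the same for all $j$. For $j=*$ this reads $\xi_*(t)=\rho(t)\xi_*(0)$. So $X$ is invariant, and outside $X$ the inequality $|\xi_*(t)|\le1$ gives

$$\rho(t)\le 1/|\xi_*(0)|.$$

Squaring (2.3) and summing over $j\ne*$ now yields the first bound in (2.2). The second follows because $\pi_T(\xi)-v_*=\sum_{j\ne*}\xi_j^2(v_j-v_*)$.

(b) Since $\varphi$ is stationary at $[e_i]$, the linearisation of (2.1) there is $2(N-\nu_iI)$ acting on $e_i^\perp$. This has the stated eigenvalues. As $K\to0$ when $[\xi(0)]\to[e_*]$, (2.2) shows that $[e_*]$ is asymptotically stable. No other equilibrium is, because the points attracted to $[e_*]$ are dense. ∎

**REMARKS.** (a) In [6] the eigenvalues are printed without the factor 2, and the bound for $|\pi_T(\xi(t))-v_*|$ is $\mathrm{const}\cdot e^{-2\mu(t-t_0)}$. That bound follows from (2.2). The printed eigenvalues are those of (2.1) run at half speed.

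(b) Half speed is the time scale of Brockett's equation. Indeed, $H(t)=\xi(t/2)\xi(t/2)'$ satisfies $H^2=H$ and $HNH=\varphi H$, whence

$$\dot H=NH+HN-2\varphi H=[H,[H,N]].$$

Thus, if $H(0)$ is an orthogonal projection of rank one with $H_{**}(0)>0$, the solution of (1.1) satisfies, in the Frobenius norm,

$$\|H(t)-e_*e_*'\|^2=2\sin^2\theta(t/2)\le2Ke^{-2\mu t}\qquad(t\ge0).$$

## 3. Interior point flows

When $T=I$ the polytope is the standard simplex, and $x=\pi_T(\xi)$ satisfies

$$\dot x_j=4(c_j-c'x)x_j. \tag{3.1}$$

Theorem 2.1 therefore covers this interior point flow. We next bound the time needed to come within $\varepsilon$ of the optimum, for any $T$. Here $\|T\|$ is the operator norm.

**COROLLARY 3.1.** *In the setting of Theorem 2.1, let $\varepsilon>0$ and $\xi_*(0)^2\ge p>0$. Then $|\pi_T(\xi(t))-v_*|<\varepsilon$ for every $t\ge0$ such that*

$$t\ge\frac1{4\mu}\log\frac d{p\varepsilon}\qquad\text{or}\qquad t\ge\frac1{4\mu}\left|\log\frac{p\varepsilon^2}{\|T\|^2}\right|. \tag{3.2}$$

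**PROOF.** The first condition suffices by (2.2), since $K<1/p$. For the second, put $\rho(t)=\xi_*(t)/\xi_*(0)$ in (2.3) to obtain $\tan^2\theta(t)\le Ke^{-4\mu t}$. Also $\sin^2\theta\le\frac12\tan\theta$, and $d=\max_j|T(e_j-e_*)|\le\sqrt2\,\|T\|$. Therefore

$$|\pi_T(\xi(t))-v_*|\le d\sin^2\theta(t)<\|T\|\,p^{-1/2}e^{-2\mu t}\le\varepsilon. \qquad ∎$$

With $T=I$ and $p=\min_jx_j(0)$, the second time in (3.2) is that of [6, Proposition 3.1]. With $p=1/m$ it is that of [6, Theorem 3.1].

The latter theorem is stated for all initial points outside $X$, but a condition such as $\xi_*(0)^2\ge1/m$ is necessary. To see this, take $j\ne*$ and $\varepsilon<\min(1,|v_j-v_*|)$. Solutions starting outside $X$, sufficiently near the equilibrium $[e_j]$, stay near it for any prescribed length of time. So no single time serves for all initial points.

We turn to Faybusovich's flow. Let

$$P=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$$

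be bounded, with vertices $v_1,\dots,v_m$, $m\ge2$, where $A$ has full row rank. With $D=\operatorname{diag}(x_1,\dots,x_n)$, the flow on the strictly positive points of $P$ is

$$\dot x=D(c-A'y),\qquad y=(ADA')^{-1}ADc. \tag{3.3}$$

On the simplex this is (3.1) without the factor 4.

Exponential convergence of (3.3) is known. For a unique nondegenerate optimum the rate is the least reduced cost; see [5] and [1, Section 2]. The trajectories are entropic penalty paths, whose asymptotics were analysed by Cominetti and San Martín [4]. Upper bounds with explicit constants are due to Weed [13] and to Müller, Çaycı and Montúfar [10]. Below we use the standard identity (3.4), found for example in [1] and [10], and a decomposition into vertices as in [13]. Our aim is to show that bounded coordinates again make it unnecessary to evaluate the integrating factors.

Suppose that $v_*$ is the only maximiser of $c'x$ on $P$. Let $Z=\{j:v_{*j}=0\}$, and for $k\ne*$ put

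$$\sigma_k=\sum_{j\in Z}v_{kj},\qquad \gamma_k=\frac{c'(v_*-v_k)}{\sigma_k},\qquad \gamma=\min_{k\ne*}\gamma_k.$$

Here $\sigma_k>0$, for otherwise $v_*+s(v_*-v_k)$ would be a better feasible point for small $s>0$.

**THEOREM 3.2.** *Let $P$ be bounded as above, with unique maximiser $v_*$, and let $x(0)\in P$ be strictly positive. Then the solution of (3.3) exists for all $t\ge0$, and*

$$C^{-1}e^{-\gamma t}\le|x(t)-v_*|\le Ce^{-\gamma t},$$

*where $C>0$ depends on $A$, $b$, $c$ and $x(0)$.*

**PROOF.** Integrate $\dot x_j/x_j=c_j-(A'y)_j$ and pair the result with any $u\in\ker A$. The unknown integral of $y$ drops out, leaving

$$\sum_ju_j\log\frac{x_j(t)}{x_j(0)}=t\,c'u. \tag{3.4}$$

For a given $t$, choose $u=z-x(t)$ with $z\in P$. Both $u$ and the terms $x_j\log x_j$ are bounded, so

$$\sum_jz_j\log x_j(t)=t\,c'(z-x(t))+O(1), \tag{3.5}$$

uniformly in $t$. Note that every $\log x_j(t)$ is bounded above.

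Taking $z=x(0)$ shows that all coordinates stay away from zero on bounded time intervals. Hence the solution exists for all $t\ge0$.

For $z=v_*$ the right side of (3.5) is bounded below. Hence $\log x_j(t)=O(1)$ for $j\notin Z$.

Subtracting the case $z=v_*$ from the case $z=v_k$, $k\ne*$, and dividing by $\sigma_k$, we obtain

$$G_k(t):=\prod_{j\in Z}x_j(t)^{v_{kj}/\sigma_k}=e^{-\gamma_kt+O(1)}.$$

Write $x(t)$ as a convex combination $\sum_kw_kv_k$. For $j\in Z$ we have $w_kv_{kj}\le x_j(t)\le|x(t)-v_*|$. Taking weighted geometric means over those $j\in Z$ with $v_{kj}>0$ gives

$$a_kw_k\le G_k(t)\le|x(t)-v_*|,$$

with $a_k>0$ independent of $t$. The right inequality proves the lower bound. The left one proves the upper bound, since $|x(t)-v_*|\le\sum_{k\ne*}w_k|v_k-v_*|$. ∎

## 4. Further remarks and conclusions

(i) The exponent in (2.2) cannot be improved. Since $\varphi\le\nu_*$, we have $\rho(t)\ge1$ for $t\ge0$. If $v_j$ has the second largest cost, then (2.3) gives

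$$c'(v_*-\pi_T(\xi(t)))\ge\mu\,\xi_j(t)^2\ge\mu\,\xi_j(0)^2e^{-4\mu t}.$$

So both quantities in (2.2) are of exact order $e^{-4\mu t}$ whenever $\xi_*(0)\xi_j(0)\ne0$.

(ii) The proof of Theorem 2.1(c) needs only that the largest cost be attained at a single index. Distinctness of the other costs serves to make the equilibria isolated.

(iii) All the estimates concern continuous time. They do not bound the number of arithmetic operations required by a discretisation.

## References

[1] A. Ben-Hur, J. Feinberg, S. Fishman and H. T. Siegelmann, "Probabilistic analysis of a differential equation for linear programming", arXiv:cs/0110056.

[2] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", *Linear Algebra Appl.* **146** (1991) 79–91.

[3] C.-N. Chou and M. B. Wang, "ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA", arXiv:1911.02363.

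[4] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming", *Math. Programming* **67** (1994) 169–187.

[5] L. Faybusovich, "Dynamical systems which solve optimization problems with linear constraints", *IMA J. Math. Control Inform.* **8** (1991) 135–149.

[6] U. Helmke, "Isospectral flows and linear programming", *J. Austral. Math. Soc. Ser. B* **34** (1993) 495–510.

[7] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems* (Springer, London, 1994).

[8] B. L. Jones, R. H. Enns and S. S. Rangnekar, "On the theory of selection of coupled macromolecular systems", *Bull. Math. Biol.* **38** (1976) 15–28.

[9] C. J. Li, M. Wang, H. Liu and T. Zhang, "Diffusion approximations for online principal component estimation and global convergence", arXiv:1808.09645.

[10] J. Müller, S. Çaycı and G. Montúfar, "Fisher-Rao gradient flows of linear programs and state-action natural policy gradients", arXiv:2403.19448.

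[11] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix", *J. Math. Anal. Appl.* **106** (1985) 69–84.

[12] C. J. Thompson and J. L. McBride, "On Eigen's theory of the self-organization of matter and the evolution of biological macromolecules", *Math. Biosci.* **21** (1974) 127–142.

[13] J. Weed, "An explicit analysis of the entropic penalty in linear programming", arXiv:1806.01879.
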